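# More states can be worse: reduced-search deconvolution of a binary input in strong noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrator is driven by independent uniform bits, and its output is sampled in Gaussian noise of standard deviation $\sigma$. We study the zero-delay BCJR decoder that retains only the $n$ most probable states, for long transmissions and large $\sigma$. We prove that, for absolute constants $c_0$ and $C_0$, every choice $2\le n\le c_0\sqrt\sigma$ gives a *larger* bit error rate than $n=1$, while every $n\ge C_0\sqrt\sigma$ gives a smaller one. We also find the leading term of the advantage over random guessing, uniformly in $n$. It has order $1/\sigma$ for one state, but only $1/\sigma^2$ for each fixed $n\ge2$. The cause is a mode locking of the retained states.

## 1 Introduction

When the input of a linear system takes finitely many values, deconvolution can be treated as decoding on a trellis. Fagnani and Fosson [7] developed this viewpoint for the integrator with binary input. The optimal on-line decoder is the forward part of the BCJR algorithm [2], whose memory grows with time. They therefore proposed to keep only the $n$ most probable states, as in the M-BCJR algorithm of [10]. For $n=1$ and $n=2$ they expressed the long-time bit error rate through the invariant measure of a Markov process. This line of work continues in [8, 9].

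The simulations in [7], on messages of 100 bits, place two states within 0.15 dB of the optimum, while one state loses up to 0.8 dB. They suggest that each additional state buys accuracy. In this paper we ask whether that is so: *for which $n$ is it better to keep $n$ states than to keep one?*

For long transmissions and large noise level $\sigma$, the answer is that order $\sqrt\sigma$ states are necessary and sufficient (Theorem 12). The loss caused by a few extra states is large. As $\sigma\to\infty$, the long-time bit error rate $P_b(e)$ satisfies
$$1-2P_b(e)\sim\frac{1}{\sqrt{2\pi}\,\sigma}\quad(n=1),\qquad 1-2P_b(e)\sim\frac{\operatorname{erf}(h_n\sigma/\sqrt2)}{2h_n\sigma^2}\quad(n\ge2),$$
uniformly in $n$ (Theorem 9). The constants $h_n$ come from an eigenvalue problem and have order $n^{-3}$, with $h_2\approx0.134$. Thus one state is optimal to first order among zero-delay decoders, whereas two states lose an unbounded number of decibels.

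The mechanism is as follows. The retained states form a window. With $n\ge2$ and weak observations, the window falls into a cycle in which it advances at every second step. This is the correct mean speed, but the cycle ignores the data until the window is at distance about $h_n\sigma^2$ from the true state. Meanwhile the distance performs a free random walk. The phenomenon resembles mode locking for circle maps [1].

It is known that widening a pruned search can hurt. This has been observed for neural sequence models [5], exhibited on finite search spaces [13], and explained through noisy scores in [6]. In our setting the decoder uses the exact statistical model. We know of no earlier result on this effect, or on the number of states that overcomes it, for the decoders of [7].

Section 2 states the problem, and Section 3 describes the algorithm and its structure. Section 4 contains the main results. The more technical proofs are collected in the Appendix. Besides the formula of [7] for one state, we use the likelihood ratio order [12], Birkhoff's contraction theorem [3], and the standard idea of comparison with a subsolution.

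### 1.1 Notation

We write $\varphi$ for the density of $\mathcal N(0,\sigma^2)$, and
$$G(y)=\int_{y-1/2}^{y+1/2}\varphi,\qquad \mu(y)=\frac1y\int_0^y\varphi=\frac{\operatorname{erf}\big(y/(\sigma\sqrt2)\big)}{2y},\qquad \mu(0)=\varphi(0).$$
As usual, $y^+=\max(y,0)$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a subscript says otherwise. The symbol $o(\cdot)$ refers to $\sigma\to\infty$ and is uniform over the range of $n$ under consideration.

## 2 Statement of the problem

### 2.1 The system

We use the model of [7] with unit sampling time:
$$X_0=0,\qquad X_{k+1}=X_k+U_k,\qquad Y_{k+1}=X_{k+1}+N_{k+1}.$$

**Assumption 1.** The inputs $U_k$ are independent and uniform on $\{0,1\}$.

**Assumption 2.** The noises $N_k$ are independent, have density $\varphi$, and are independent of the input.

Let $\mathcal F_k$ be generated by $U_0,\dots,U_{k-1}$ and $N_1,\dots,N_k$. A zero-delay decoder computes an estimate $\widehat U_k$ from $Y_1,\dots,Y_{k+1}$.

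### 2.2 Error evaluation

The Bit Error Rate (BER) over $K$ bits is $P_b(e)=\frac1K\sum_{k<K}\mathrm P(\widehat U_k\ne U_k)$. In strong noise it is close to $1/2$, so we study the *advantage* $A=1-2P_b(e)$.

For random variables $V_k$ we write $\langle V\rangle=\frac1K\sum_{k<K}\mathbb EV_k$. Throughout, **$K$ tends to infinity first**, with $n$ and $\sigma$ fixed, along any subsequence on which the averages involved converge. Our statements therefore hold for both the upper and the lower limit of the BER, and finitely many initial steps can be ignored.

## 3 Reduced-Search Causal Decoding

### 3.1 The $n$ States Algorithm

The algorithm stores a probability vector $\alpha_k$ on $\mathbb Z$.

1. Initially, $\alpha_0$ is the unit mass at $0$.
2. Put $\pi_k(y)=\sum_x\alpha_k(x)\varphi(y-x)$. Decide $\widehat U_k=1$ if $\pi_k(Y_{k+1}-1)>\pi_k(Y_{k+1})$, and $\widehat U_k=0$ otherwise.
3. Compute $\tilde\alpha_k(x)=\big(\alpha_k(x)+\alpha_k(x-1)\big)\varphi(Y_{k+1}-x)$. Keep the $n$ largest values, set the others to zero, and normalize to obtain $\alpha_{k+1}$.

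For $n=1,2$ these are the One State and Two States algorithms of [7]. We denote the advantage by $A_n$.

### 3.2 The window and its slopes

If $\alpha\ge0$ has support $\{L,\dots,R\}$, its *slopes* are $v(x)=\log\big(\alpha(x+1)/\alpha(x)\big)$ for $L\le x<R$. We set $v(x)=+\infty$ for $x<L$ and $v(x)=-\infty$ for $x\ge R$. Pointwise comparison of slopes is the likelihood ratio order.

The slopes $v_k$ of $\alpha_k$ and $\tilde v_k$ of $\tilde\alpha_k$ are related by
$$\tilde v_k(x)=F\big(v_k(x-1),v_k(x)\big)+\frac{Y_{k+1}-x-\frac12}{\sigma^2},\qquad F(s,t)=\log\frac{1+e^t}{1+e^{-s}}.\tag{1}$$
The function $F$ is increasing in both arguments.

**Lemma 1.** *The slopes $v_k$ are nonincreasing in $x$. For $k\ge n-1$ the support of $\alpha_k$ is a window $\{L_k,\dots,R_k\}$ of $n$ integers. Let*
$$\Sigma_k=\sum_{x=L_k}^{R_k}\tilde v_k(x)=\log\frac{\tilde\alpha_k(R_k+1)}{\tilde\alpha_k(L_k)}.$$
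*If $\Sigma_k>0$, the window advances by one, and $v_{k+1}$ is $\tilde v_k$ with the value at $L_k$ replaced by $+\infty$. If $\Sigma_k<0$, the window stays, and the value at $R_k$ is replaced by $-\infty$.*

*Proof.* If $v_k$ is nonincreasing, then by (1) the finite values of $\tilde v_k$ are strictly decreasing. Hence the smallest positive value of $\tilde\alpha_k$ is at an end of its support. The lemma follows by induction. ∎

The tie $\Sigma_k=0$ has probability zero. We define the *tracking error* as
$$D_k=X_k-\tfrac12(L_k+R_k).$$

### 3.3 The decision threshold

**Lemma 2.** *There is an $\mathcal F_k$-measurable $M_k\in[L_k,R_k]$ such that $\widehat U_k=1$ exactly when $Y_{k+1}>M_k+\frac12$. Consequently,*
$$A_n=\langle G(X-M)\rangle\ \ge\ \varphi(0)\Big(1-\frac{\langle(X-M)^2\rangle+1}{2\sigma^2}\Big).\tag{2}$$

*Proof.* We have $\pi_k(y)-\pi_k(y-1)=\sum_x\big(\alpha_k(x)-\alpha_k(x-1)\big)\varphi(y-x)$. After division by $\varphi(y)$ this is a polynomial in $e^{y/\sigma^2}$. Its coefficients change sign once, by Lemma 1, so it has exactly one positive zero by Descartes' rule. The difference is positive for $y<L_k+\frac12$ and negative for $y>R_k+\frac12$, which gives $M_k$.

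Given $\mathcal F_k$, the probability of error is $\frac12\big(1-G(X_k-M_k)\big)$. The inequality in (2) follows from $e^{-t}\ge1-t$. ∎

Every zero-delay decoder has $A\le G(0)\le\varphi(0)$, since $G(0)$ is the best advantage when $X_k$ is known.

**Remark 1.** The substitution $(U_k,N_k)\mapsto(1-U_k,-N_k)$ preserves the law of the system. It turns $\alpha_k(x)$ into $\alpha_k(k-x)$, and so changes the signs of $D_k$ and $X_k-M_k$. Each one-sided estimate below thus has a mirror image.

## 4 Theoretic Analysis in Strong Noise

### 4.1 The One State Algorithm

**Proposition 3.** $A_1=\varphi(0)\Big(1-\dfrac{\sqrt{2\pi}/8+o(1)}{\sigma}\Big)$.

*Proof.* By [7, Section 4.1.2], $A_1=\sum_d\Phi_dG(d)$, where $\Phi$ is the symmetric probability vector on $\mathbb Z$ with
$$\frac{\Phi_{d+1}}{\Phi_d}=\frac{1-\operatorname{erf}t}{1+\operatorname{erf}t},\qquad t=\frac{d+1/2}{\sigma\sqrt2},\quad d\ge0.$$
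The logarithm of this ratio is $-4t/\sqrt\pi+O(t^3)$, and it is at most $-ct$ for all $t\ge0$. Hence
$$\Phi_d/\Phi_0=\exp\Big(-\frac{2d^2}{\sqrt{2\pi}\,\sigma}+O(d^4/\sigma^3)\Big),\qquad \Phi_d/\Phi_0\le e^{-cd^2/\sigma}.$$
By dominated convergence, the second moment of $\Phi$ is $(\sqrt{2\pi}/4+o(1))\sigma$ and the fourth is $O(\sigma^2)$. It remains to use $G(d)/\varphi(0)=1-d^2/(2\sigma^2)+O(\sigma^{-2}+d^4\sigma^{-4})$. ∎

### 4.2 Locking of the window

We shall compare the algorithm with a recursion whose window is made to advance at every second step. A *forced run* at level $z\in\mathbb Z$ has, at time $j$, the window with ends $L_j^\circ=\lceil(z+j)/2\rceil$ and $R_j^\circ=L_j^\circ+n-1$. It starts from a unit mass at the left end. Given real *tilts* $\tau_j$, its weights evolve by
$$\beta_{j+1}(x)=e^{\tau_{j+1}x}\big(\beta_j(x)+\beta_j(x-1)\big)\quad\text{for }L^\circ_{j+1}\le x\le R^\circ_{j+1},$$
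and they vanish elsewhere. The run is *low* at time $j$ if $2L_j^\circ-j=z$, and *high* if $2L_j^\circ-j=z+1$. The analogue of $\Sigma_j$ is
$$\Sigma_j^\circ=n\tau_{j+1}+\log\big(\beta_j(R_j^\circ)/\beta_j(L_j^\circ)\big).$$

Put $\nu=2n+1$. In the coordinate $\zeta=2x-j-z+1$, the low and high windows are the odd and even points of $\{1,\dots,2n\}$. Up to a scalar, a step with tilt $h$ multiplies the weights by the matrix
$$Q_h(\zeta,\zeta')=e^{h(\zeta-\nu/2)/2}\,\mathbb 1_{\{|\zeta-\zeta'|=1\}},\qquad 1\le\zeta,\zeta'\le2n.$$
Let $\psi_h$ be its positive eigenvector and $\lambda_h$ the corresponding eigenvalue, and define
$$\rho_n(h)=e^{nh}\,\psi_h(2n)/\psi_h(2).$$
For constant tilt $h$, the Perron–Frobenius theorem shows that $\Sigma_j^\circ$ tends to $\log\rho_n(h)$ along high times. By reflection, it tends to $-\log\rho_n(-h)$ along low times.

**Proposition 4.** *The function $\rho_n$ is strictly increasing, and $\rho_n(h_n)=1$ for a unique $h_n$. Moreover:*

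1. *$h_1=0$, and $h_n>0$ for $n\ge2$. The number $e^{h_2}$ is the positive root of $t^5+t^3=t^2+t+1$.*
2. *$n^3h_n\to\gamma_*/8$. Here $\gamma_*$ is the unique $\gamma>0$ for which the Dirichlet ground state $\Psi$ of $-d^2/ds^2-\gamma s$ on $[0,1]$ satisfies $|\Psi'(1)|=2|\Psi'(0)|$.*
3. *For each $\varepsilon\in(0,\frac12]$ there is $\eta>0$ such that $\pm\log\rho_n\big((1\pm\varepsilon)h_n\big)\ge\eta$ for all $n\ge2$.*

The proof is in Section 5.1. For $|h|<h_n$, the rule of Lemma 1 would thus advance at low times and stay at high times, so the cycle sustains itself. By (1), the algorithm sees a tilt of about $(D_k+N_{k+1})/\sigma^2$. The critical tracking error is therefore
$$H=h_n\sigma^2,\qquad\text{and}\qquad c\,\sigma^2/n^3\le H\le C\sigma^2/n^3\quad\text{for }n\ge2.$$

**Definition 5.** Fix $n\ge2$, $\varepsilon\in(0,\frac12]$ and an even integer $T_0\ge2\nu^2$. A time $k\ge T_0$ is *good* if the following holds both for $\xi_j=N_j/\sigma^2$ and for $\xi_j=-N_j/\sigma^2$. A forced run started at time $k-T_0$ has $\Sigma_k^\circ>0$ in each of two cases:

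- it is low at time $k$ and has tilts $-(1-\varepsilon)h_n+\xi_j$;
- it is high at time $k$ and has tilts $(1+\varepsilon)h_n+\xi_j$.

**Lemma 6.** *One can choose $T_0\le C_\varepsilon n^2$ so that, for $2\le n\le\sqrt\sigma$, $r\ge4$, $s\ge T_0$ and $T\ge1$,*
$$\mathrm P\big(\text{some time in }[s,s+T]\text{ is not good}\big)\le C_{\varepsilon,r}\,(1+T/n^2)\,(n^2/\sigma)^r.$$

This is proved in Section 5.2. On a block of times $[s,s+T]$ we define the *free walk* and its minimum by
$$\bar D_k=D_s+\sum_{j=s}^{k-1}\big(U_j-\tfrac12\big),\qquad \underline D=\min_{s\le k\le s+T}\bar D_k.$$

**Lemma 7.** *Suppose that all times in $[s,s+T]$ are good, and let $i\ge0$ be an integer.*

1. *If $\underline D+i\ge-(1-\varepsilon)H$, then $D_k\le\bar D_k+n+i$ throughout the block.*
2. *If $\underline D-i\ge(1+\varepsilon)H$ and $2i(T_0+1)\le T$, then $D_{s+T}\le\bar D_{s+T}+n-i$.*

*Proof.* Let $Z_k=2L_k-k$. This process moves by $\pm1$, and $D_k=\bar D_k-(Z_k-Z_s)/2$. Consider a forced run at level $z$, with slopes $w_j$ and tilts $h+N_j/\sigma^2$, where
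$$h\sigma^2\le\underline D+(Z_s-2n-z)/2.\tag{3}$$
For $s\le j<s+T$ and $x\le R_j^\circ$, condition (3) gives $Y_{j+1}-x-\frac12\ge h\sigma^2+N_{j+1}$.

If $w_j\le v_j$, it follows from (1) that the slopes are still ordered before truncation. If moreover $Z_{j+1}\ge z$, then $L^\circ_{j+1}\le L_{j+1}$, and truncation preserves the order too. Consequently, for $s\le j_0\le k<s+T$,
$$w_{j_0}\le v_{j_0},\quad Z_j\ge z\ \text{ on }[j_0,k],\quad Z_k\le z+1\quad\Longrightarrow\quad\Sigma_k\ge\Sigma_k^\circ,\tag{4}$$
because the two windows coincide at time $k$. The first hypothesis in (4) holds if the forced run starts at $j_0$ and $Z_{j_0}\ge z$. It also holds if $R^\circ_{j_0}<L_{j_0}$.

For part 1 take $z=Z_s-2n-2i$ and $h=-(1-\varepsilon)h_n$, so that $R_s^\circ<L_s$. Suppose that $Z_j\ge z$ on $[s,k]$ and $Z_k=z$. Apply (4) to the run started at $k-T_0$, with $j_0=\max(s,k-T_0)$. Since $k$ is good, the window advances. Hence $Z$ never falls below $z$, which is the assertion.

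For part 2 take $h=(1+\varepsilon)h_n$. Condition (3) holds for every $z\le Z_s-2n+2i$. Suppose that $Z_j\ge z$ on $[j_1,s+T]$. By (4), the window advances at each $k\in[j_1+T_0,s+T)$ with $Z_k=z+1$. Therefore $Z_j\ge z+1$ on $[j_1+T_0+1,s+T]$. By part 1 we may start from $z=Z_s-2n$ and $j_1=s$. Repeating the argument $2i$ times gives $Z_{s+T}\ge Z_s-2n+2i$. ∎

### 4.3 Tracking with many states

Lemma 6 gives no information once $n$ exceeds $\sqrt\sigma$. For large windows we use the following bound, which is proved in Sections 5.3 and 5.4 by a comparison with a linear filter.

**Proposition 8.** *Fix $\Lambda\ge64$. For all sufficiently large $\sigma$:*

1. *if $n\ge\sigma^{1/3}$, then $\langle(X-M)^2\rangle\le C_\Lambda(\sigma+\sigma^4/n^6)$;*
2. *if $n\ge20\sqrt{\Lambda\sigma/2}$, then $\langle(X-M)^2\rangle\le\big(\frac12+C\Lambda^{-1/4}\big)\sigma$.*

### 4.4 The mean BER

**Theorem 9.** *As $\sigma\to\infty$, uniformly over all $n\ge1$,*
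$$A_n=(1+o(1))\,\mu(h_n\sigma^2).$$

*Proof.* For $n=1$ use Proposition 3. If $n>\sigma^{0.35}$, then $H=o(\sigma)$ and so $\mu(H)\sim\varphi(0)$. In this range $A_n\sim\varphi(0)$ by (2) and Proposition 8.

Now let $2\le n\le\sigma^{0.35}$. Then
$$c\sigma^{0.95}\le H\le C\sigma^2,\qquad n\le CH^{0.37},\qquad \mu(H)\ge c\sigma^{-2}.$$
Fix $\varepsilon\le1/10$, and put $H_-=(1-2\varepsilon)H$ and $H_+=(1+6\varepsilon)H$. Divide the times after $T_0$ into blocks of length $T=\lceil H^{3/2}\rceil$, each with its own free walk.

Call a block *regular* if all its times are good and $|\bar D_k-D_s|\le\varepsilon H/4$ throughout. By Lemma 6 with $r=30$ and Hoeffding's maximal inequality, a block is irregular with probability at most $\sigma^{-3}$ for large $\sigma$. On a regular block, apply part 1 of Lemma 7 with the least possible $i$. Together with its mirror image, it gives
$$\min(\bar D_k-n,\,H_-)\le D_k\le\max(\bar D_k+n,\,-H_-).\tag{5}$$

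*Step 1: test functions.* Call $f$ *admissible* if $f'$ is bounded and Lipschitz, $f'\ge0$ on $[H_-,\infty)$, and $f'\le0$ on $(-\infty,-H_-]$. Let
$$\mathcal Lf(y)=4\big[f(y+\tfrac12)+f(y-\tfrac12)-2f(y)\big].$$
This is a weighted average of $f''$ over $[y-\frac12,y+\frac12]$.

By (5), $f(D_{s+T})\le f(\bar D_{s+T})+n\|f'\|_\infty$ on a regular block. On any block, $|D_{s+T}-\bar D_{s+T}|\le T$. Therefore
$$\mathbb Ef(D_{s+T})-\mathbb Ef(D_s)\le\frac18\sum_{k=s}^{s+T-1}\mathbb E\,\mathcal Lf(\bar D_k)+\|f'\|_\infty\,(n+T\sigma^{-3}).\tag{6}$$
An admissible function is bounded below. Summing (6) over the blocks thus yields
$$\langle\mathcal Lf(\bar D)\rangle\ge-\|f'\|_\infty\;o(1/H).\tag{7}$$

*Step 2: confinement.* Let $f'$ be $0$ below $(1+2\varepsilon)H$, be $1$ above $(1+3\varepsilon)H$, and be linear in between. Put $i=\lceil H^{0.6}\rceil$, so that $2i(T_0+1)\le T$ for large $\sigma$.

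On a regular block with $D_s\ge(1+4\varepsilon)H$, part 2 of Lemma 7 improves the bound on $f(D_{s+T})$ by $i$. Since $\mathcal Lf\le1/(\varepsilon H)$, the same summation shows that the mean frequency of such blocks is at most $C_\varepsilon T/(iH)=o(1)$.

Call $k$ *typical* if its block is regular and $|\bar D_k|\le(1+5\varepsilon)H$. By symmetry, typical times have mean frequency $1-o(1)$. At a typical time, (5) shows that
$$|D_k-\bar D_k|\le n,\quad\text{or}\quad D_k\bar D_k>0\ \text{ and }\ |D_k|,|\bar D_k|\in[H_-,H_+].\tag{8}$$

*Step 3: the advantage.* For $y>0$ we have $\varphi(y)\le\mu(y)$ and $y|\varphi'(y)|\le C\mu(y)$. Since $\mu$ decreases and $y\mu(y)$ increases, $\mu(H_\pm)=(1+O(\varepsilon))\mu(H)$. Separating the cases $|y|\le\sigma\log\sigma$ and $|y|>\sigma\log\sigma$, we also find
$$\varphi(y')=(1+o(1))\varphi(y)+o(\sigma^{-2})\qquad\text{whenever }|y-y'|\le n.\tag{9}$$

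Define two even functions by
$$f_1'(y)=y\big(\mu(y)-\mu(H_+)\big),\qquad f_2'(y)=y\big(\mu(H_-)-\mu(y)\big)\qquad(0\le y\le H_+),$$
with constant derivatives beyond $H_+$. Both are admissible, and their derivatives are bounded by $CH\mu(H)$. On $(-H_+,H_+)$ we have $f_1''=\varphi-\mu(H_+)$ and $f_2''=\mu(H_-)-\varphi$.

Times that are not typical contribute $o(\mu(H))$ to the averages of $\mathcal Lf_1(\bar D)$, $\mathcal Lf_2(\bar D)$, $\varphi(\bar D)$ and $\varphi(D)$. Indeed, irregular blocks contribute $O(\sigma^{-3})$, and at the other such times all four quantities are $O(\mu(H))$, by (5). Hence (7) and (9) give
$$\mu(H_+)-o(\mu(H))\le\langle\varphi(\bar D)\rangle\le\mu(H_-)+o(\mu(H)).$$

The function $\varphi$ varies by at most $C\varepsilon\mu(H)$ on $[H_-,H_+]$. By (8) and (9), it follows that $\langle\varphi(D)\rangle=(1+O(\varepsilon)+o(1))\mu(H)$. Since $|X_k-M_k-D_k|\le n/2$, formulas (2) and (9) give the same estimate for $A_n$. Finally, $\varepsilon$ is arbitrary. ∎

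Theorem 9 and Proposition 4 have the following immediate consequence.

**Corollary 10.** *For fixed $n\ge2$, $A_n\sim1/(2h_n\sigma^2)$ as $\sigma\to\infty$. For $n=n(\sigma)\ge2$, the optimal first-order behavior $A_n\sim\varphi(0)$ holds if and only if $n/\sigma^{1/3}\to\infty$.*

For fixed $n\ge2$, the One State algorithm thus attains asymptotically the same advantage at the much higher noise level $\sqrt{2/\pi}\,h_n\sigma^2$. The same argument also identifies the law of the tracking error.

**Theorem 11.** *For every bounded Lipschitz function $g$, uniformly over $2\le n\le\sigma^{0.35}$,*
$$\big\langle g\big(D/(h_n\sigma^2)\big)\big\rangle\to\frac12\int_{-1}^1g\qquad\text{as }\sigma\to\infty.$$

*Proof.* Suppose first that $I=\int_{-1}^1g>0$. Let $f'(y)=\int_{-1}^{y/H}g-I/2$ on $[-H_+,H_+]$, extended by constants. For small $\varepsilon$ this $f$ is admissible. By (7), (8) and Step 2, $\langle g(D/H)\rangle\ge-C_g\varepsilon-o(1)$, and we may let $\varepsilon\to0$.

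For general $g$, apply this to $\pm(g-I/2)+\delta$ and let $\delta\downarrow0$. ∎

### 4.5 Comparison with the One State Algorithm

**Theorem 12.** *There are absolute constants $c_0,C_0,\sigma_0>0$ such that, for $\sigma\ge\sigma_0$,*
$$A_n<A_1\quad\text{if }2\le n\le c_0\sqrt\sigma,\qquad\qquad A_n>A_1\quad\text{if }n\ge C_0\sqrt\sigma.$$

*Proof.* Choose $\Lambda$ so that the bound in part 2 of Proposition 8 is at most $0.6\sigma$, and put $C_0=20\sqrt{\Lambda/2}$. For $n\ge C_0\sqrt\sigma$, formula (2) gives $A_n\ge\varphi(0)(1-0.3/\sigma-\sigma^{-2})$. Since $\sqrt{2\pi}/8>0.31$, this exceeds $A_1$ for large $\sigma$, by Proposition 3.

Now let $2\le n\le c_0\sqrt\sigma$, with $c_0\le1$ small. Take $\varepsilon=\frac12$, $T=\lceil10^4\sigma\rceil$ and any $s\ge T_0$. We have $H\ge c\,c_0^{-3}\sqrt\sigma\ge40\sqrt\sigma$.

By Lemma 6 with $r=4$ and Kolmogorov's inequality, the following holds with probability at least $1-Cc_0^6$: all times in $[s,s+T]$ are good, and $|\bar D_k-D_s|\le H/4$ throughout. On this event, $|D_s|<10\sqrt\sigma$ implies $|D_{s+T}-\bar D_{s+T}|\le n$, by Lemma 7 and its mirror image. Hence
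$$\mathrm P\big(|D_s|<10\sqrt\sigma,\ |D_{s+T}|<10\sqrt\sigma\big)\le Cc_0^6+\mathrm P\big(|\bar D_{s+T}-D_s|\le21\sqrt\sigma\big).$$

The increment $\bar D_{s+T}-D_s$ has standard deviation at least $50\sqrt\sigma$. By the central limit theorem, the last probability is below $0.4$ for large $\sigma$. For small $c_0$ the right side is then at most $\frac12$. Averaging over $s$ shows that the event $|D_k|\ge10\sqrt\sigma$ has mean frequency at least $\frac14$.

On that event, $G(X_k-M_k)\le\varphi(9\sqrt\sigma)\le\varphi(0)(1-40/\sigma)$. Therefore $A_n\le\varphi(0)(1-10/\sigma)<A_1$. ∎

**Remark 2.** We have not computed $c_0$, $C_0$ or $\sigma_0$, and we do not determine the sign of $A_n-A_1$ between the two thresholds. Since $K\to\infty$ is taken first and $\sigma$ is large, there is no conflict with the simulations of [7].

## 5 Appendix

### 5.1 Proof of Proposition 4

Since $F$ is increasing, the slopes of a forced run are nondecreasing in the tilt. Passing to the limit, $\psi_h(2n)/\psi_h(2)$ is nondecreasing in $h$. So $\rho_n$ is continuous, strictly increasing and unbounded.

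We have $\psi_0(\zeta)=\sin(\pi\zeta/\nu)$ and $\lambda_0=2\cos(\pi/\nu)$, whence $\rho_n(0)=1/\lambda_0$. This equals $1$ for $n=1$ and is less than $1$ for $n\ge2$.

For $n=2$, put $t=e^h$, and let $r$ and $r'$ be the limiting ratios of the upper to the lower weight at high and low times. Then $r'=t(1+r)$ and $r=tr'/(1+r')$. The condition $\rho_2=t^2r=1$ becomes $t^5+t^3=t^2+t+1$. This proves part 1.

Now let $h=\gamma_n/\nu^3$ with $\gamma_n\to\gamma$. Since $|\log(\lambda_h/\lambda_0)|\le|h|n/2$, we have $\lambda_h=2+O(\nu^{-2})$. The eigenvalue equation reads
$$\nu^2\big[\psi_h(\zeta+1)-2\psi_h(\zeta)+\psi_h(\zeta-1)\big]=-\big(E_n+\gamma_n\zeta/\nu+O(\nu^{-2})\big)\psi_h(\zeta),$$
where $E_n$ is bounded and $\psi_h(0)=\psi_h(\nu)=0$. In this paragraph the implied constants may depend on $\gamma$.

Normalize by $\psi_h(1)=1/\nu$. Along a subsequence with $E_n\to E$, the discrete solution and its difference quotients converge uniformly to $\Psi$ and $\Psi'$, where
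$$\Psi''=-(E+\gamma s)\Psi,\qquad\Psi(0)=0,\quad\Psi'(0)=1.$$
As $\Psi\ge0$ and $\Psi(1)=0$, it is the ground state, whatever the subsequence. Thus
$$\rho_n(\gamma_n/\nu^3)\to\rho(\gamma):=|\Psi'(1)|/2.\tag{10}$$

The function $\rho$ is continuous, and $\rho(0)=\frac12$. For $\gamma_1<\gamma_2$, the Wronskian $\Psi_2'\Psi_1-\Psi_2\Psi_1'$ vanishes at $0$ and $1$. Its derivative is $\Psi_1\Psi_2$ times a strictly decreasing affine function, so the Wronskian is positive in between. Hence $\Psi_2/\Psi_1$ is strictly increasing, and $\rho(\gamma_2)>\rho(\gamma_1)$.

Differentiating $\Psi'^2+(E+\gamma s)\Psi^2$ gives $\Psi'(1)^2=1+\gamma\int_0^1\Psi^2$. The Rayleigh quotient of a sine arch on $[\frac12,1]$ gives $E\le4\pi^2-3\gamma/4$. For $\gamma\ge16\pi^2$, the function $\Psi$ is therefore convex on $[0,\frac12]$. So $\Psi(s)\ge s$ there, and $\Psi'(1)^2\ge1+\gamma/24>4$.

Thus $\gamma_*$ exists and is unique. By (10) and monotonicity, $\nu^3h_n\to\gamma_*$, which is part 2. The quantities in part 3 are positive for each $n\ge2$, and they have positive limits by (10). ∎

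### 5.2 Proof of Lemma 6

*Without noise.* For $\zeta-\zeta'\equiv t\pmod2$,
$$Q_0^t(\zeta,\zeta')=\frac4\nu\sum_{j=1}^n\Big(2\cos\frac{j\pi}\nu\Big)^t\sin\frac{j\pi\zeta}\nu\,\sin\frac{j\pi\zeta'}\nu.$$
We have $|\sin jx|\le j|\sin x|$ and $\cos(j\pi/\nu)\le\cos(\pi/\nu)\,e^{-(j^2-1)\pi^2/(2\nu^2)}$. For $t\ge\nu^2$ the first term therefore dominates:
$$2\le\frac{\nu\,Q_0^t(\zeta,\zeta')}{\lambda_0^t\,\psi_0(\zeta)\psi_0(\zeta')}\le6.\tag{11}$$

For $|h|\le2h_n$, the tilt changes the weight of a path of length $t$ by a factor between $e^{-Ct/\nu^2}$ and $e^{Ct/\nu^2}$. So on each parity class, $Q_h^{2\nu^2}$ is a positive matrix whose cross ratios are bounded by an absolute constant $e^\omega$.

By Birkhoff's theorem [3], such a matrix maps the nonzero nonnegative vectors into a set of diameter at most $\omega$ for Hilbert's projective metric, and it contracts that metric by the factor $\tanh(\omega/4)$. Let $T_0$ be $2\nu^2$ times a large integer depending only on $\varepsilon$. By part 3 of Proposition 4, both values of $\Sigma_k^\circ$ in Definition 5 are then at least $\eta/2$ when $\xi\equiv0$.

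*With noise.* The noise adds $n\xi_{k+1}$ to $\Sigma_k^\circ$. Up to a common scalar, it also multiplies each of the two end weights by a factor of the form
$$V_k=\mathbb E^\zeta e^{\Gamma_k},\qquad\Gamma_k=\sum_{j=1}^{T_0}\xi_{k-T_0+j}\,g_j,\qquad g_j=\tfrac12\big(\zeta_j-\tfrac\nu2\big).$$
Here $\mathbb E^\zeta$ averages over nearest-neighbor paths $\zeta_0,\dots,\zeta_{T_0}$ in $\{1,\dots,2n\}$ with prescribed ends, in proportion to their noiseless weights. This law does not depend on $k$. We claim that
$$\mathbb E^\zeta(\zeta_{j+t}-\zeta_j)^2\le C_\varepsilon t.\tag{12}$$

The law has density at most $C_\varepsilon$ with respect to the uniform law on these paths, so it suffices to treat the uniform law. By splitting at $T_0/2$ and reversing time, we may assume $j+t\le T_0/2$.

By (11), the first half of a uniform path has density at most $3$ with respect to the Markov chain with transition probabilities $\psi_0(\zeta\pm1)/(\lambda_0\psi_0(\zeta))$. The drift of this chain is $\tan(\pi/\nu)\cot(\pi\zeta/\nu)$, which lies in $[-2/(\nu-\zeta),\,2/\zeta]$. Its product with $\zeta-\zeta'$ is at most $2$ for every $\zeta'\in[1,2n]$. So the mean square displacement grows by at most $5$ per step, and (12) follows.

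For a fixed path, $\Gamma_k$ is Gaussian with variance at most $C_\varepsilon n^4/\sigma^2\le C_\varepsilon$. For $t\le T_0$, the variance of $\Gamma_{k+t}-\Gamma_k$ is $\sigma^{-2}\sum_j(g_{j+t}-g_j)^2$, with $g$ extended by zero. By (12), its average over paths is at most $C_\varepsilon n^2t/\sigma^2$. Using $|e^x-e^y|\le|x-y|(e^x+e^y)$ and the inequalities of Minkowski and Cauchy–Schwarz, we get
$$\|V_k-1\|_r\le C_{\varepsilon,r}\,n^2/\sigma,\qquad\|V_{k+t}-V_k\|_r\le C_{\varepsilon,r}\,n\sqrt t/\sigma.$$
Dyadic chaining now gives
$$\Big\|\max_{0\le t\le T_0}|V_{k+t}-V_k|\Big\|_r\le C_{\varepsilon,r}\sum_{2^j\le T_0}(T_0/2^j)^{1/r}\,\frac{n2^{j/2}}\sigma\le C_{\varepsilon,r}\frac{n^2}\sigma.$$
The same bound holds for $\max_{0\le t\le T_0}n|\xi_{k+t+1}|$.

A time $k$ is good when $n|\xi_{k+1}|$ and the eight relevant quantities $|V_k-1|$ are below a constant depending only on $\eta$. Markov's inequality and a union bound over $\lceil T/T_0\rceil$ intervals complete the proof. ∎

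### 5.3 A barrier for the slopes

Fix $\Lambda\ge64$, let $n\ge\sigma^{1/3}$, and put
$$\ell=\min\Big(\frac n{20},\sqrt{\frac{\Lambda\sigma}2}\Big),\qquad\kappa=\frac\Lambda{\ell^2},\qquad a=\frac1{\kappa\sigma^2},\qquad u=\frac{\kappa\ell}4,$$
$$b_0=\frac1{2\sqrt\kappa},\qquad B=\Big(\frac\kappa{4a}-1\Big)n+\frac3{a\ell}.$$
Since $\kappa\ge2/\sigma$, we have $a\le\kappa/4$ and $a\sigma\le\frac12$. We take $\sigma$ large in terms of $\Lambda$, so that $\ell$ is large and $\kappa\ell$ is small.

Given real numbers $m,p$ and an integer $x$, write $d=p-x$ and $b=n+2-d$. We call $(m,p)$ a *barrier* for the slopes $v$ if, for all integers $x$,
$$v(x)\ge\kappa(m-x)+\log(1-1/d)\qquad\text{when }d>1,\tag{13}$$
$$v(x)\ge\kappa(m-p)+\log(1+1/b)\qquad\text{when }1\le b\le b_0.\tag{14}$$
Condition (13) compares the weights with a Gaussian centered near $m$ and cut off at $p$. Condition (14) records the loss of mass near the left end of the window.

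**Lemma 13.** *Let $k\ge n-1$, let $(m,p)$ be a barrier for $v_k$ with $4\ell\le p-m\le5\ell$, and let $\Delta\le a(Y_{k+1}-m-B)$. Put*
$$\hat m=m+\tfrac12+\Delta,\qquad\hat p=p+\tfrac12+u,\qquad m'=\min(\hat m,\hat p-4\ell),\qquad p'=\min(\hat p,\hat m+5\ell).$$
*Then $(m',p')$ is a barrier for $v_{k+1}$, and $4\ell\le p'-m'\le5\ell$.*

*Proof.* The last assertion is immediate. We drop the time indices. Since $v(R)=-\infty$, condition (13) forces $R\ge p-1$. Only points $x\ge L$ need checking, and for them $d\le n$ and $b\ge2$.

The function $q(S)=1/(1+e^S)$ satisfies
$$q(S)\ge\tfrac12+u\quad(S\le-2\kappa\ell),\qquad q(S)\ge\tfrac12-\tfrac S4-\tfrac1\ell\quad(S\ge-5\kappa\ell).\tag{15}$$
The second inequality holds because $\tanh t\le t$ for $t\ge0$, while for $S<0$ the Taylor remainder is $O(\Lambda^3/\ell^3)$.

*Step 1: $\tilde v$ satisfies (13) for $(\hat m,\hat p)$.* Suppose that $\hat d=d+\frac12+u>1$, so that $d>\frac14$. Put $S=\kappa(m-x)$ and $q=q(S)$. Note that $-5\kappa\ell\le S\le\kappa(d-4\ell)$.

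If $d\le2\ell$, then $d+q\ge\hat d$ by (15). If $d>2\ell$, then (15) gives $\hat d-(d+q)\le\kappa d/4$. The derivative of $\log(1-1/t)$ is at most $2/d^2$ for $t\ge d\ge2$. So in both cases
$$\log\Big(1-\frac1{d+q}\Big)\ge\log\Big(1-\frac1{\hat d}\Big)-\frac\kappa{4\ell}.$$

By (13), $e^{v(x-1)}\ge e^{S+\kappa}d/(d+1)$ and $e^{v(x)}\ge e^S(d-1)/d$, the latter being trivial if $d\le1$. Hence
$$e^{F(v(x-1),v(x))}\ge\frac{1+e^S}{1+e^{-S-\kappa}}\cdot\frac{d+q-1}{d+q(S+\kappa)}\ge e^{S+\kappa q-\kappa^2}\Big(1-\frac1{d+q}\Big).$$
Here we used that the first fraction equals $\exp\big(S+\int_0^\kappa q(S+t)\,dt\big)$.

Insert these bounds into (1), and use (15) and $\sigma^{-2}=\kappa a$. We obtain
$$\tilde v(x)-\log\Big(1-\frac1{\hat d}\Big)\ge\kappa\Big[m-x+\frac12+a(Y-m)-\Big(\frac\kappa4-a\Big)(m-x)-\frac3\ell\Big].$$
Since $m-x\le n$, the definition of $B$ shows that the right side is at least $\kappa(\hat m-x)$.

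*Step 2: $\tilde v$ satisfies (14) for $(\hat m,\hat p)$.* Suppose that $\hat b=b-\frac12-u\le b_0$. Then $2\le b\le b_0+1$ and $d\ge10\ell$.

The inequality in (14) holds for $v$ at both $x-1$ and $x$. Indeed, if $b>b_0$ it follows from (13), whose right side is then larger by at least $10\kappa\ell-1/\ell-2\sqrt\kappa>0$. With $S_0=\kappa(m-p)$, we get from (15)
$$e^{F(v(x-1),v(x))}\ge e^{S_0}\Big(1+\frac1{b-q(S_0)}\Big)\ge e^{S_0}\Big(1+\frac1{\hat b}\Big).$$
As $x+\frac12\le m$, the last term in (1) is at least $\kappa\Delta$. Finally, $S_0+\kappa\Delta\ge\kappa(\hat m-\hat p)$.

*Step 3: lowering the barrier.* The right sides of (13) and (14) are increasing in $m$ and $p$. For (14) this uses $\kappa b_0(b_0+1)\le1$. Passing from $\hat p$ to $p'$ adds no conditions at points $x\ge L$, because $\hat b\ge1$ there. So $(m',p')$ is a barrier for $\tilde v$.

*Step 4: truncation.* By Lemma 1, truncation can destroy the barrier only if $\Sigma<0$ and $p'-R>1$. We assume $p'-R>1$ and show that $\Sigma>0$.

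In this case $p-R>\frac14$ and $p'-R<2$. By (13), $v(R-1)\ge-5\kappa\ell-\log5$, so $F(v(R-1),-\infty)\ge-2$. The last term in (1) at $x=R$ is at least $\kappa\Delta-1$, and $\Delta\ge m'-R$. Therefore $\tilde v(R)\ge\kappa(m'-R)-3$.

At the other points of the window we use the barrier $(m',p')$. There are three contributions to $\Sigma$.

- The linear terms add up to $\sum_{x=L}^R\kappa(m'-x)\ge\kappa n(n/2-5\ell)\ge\kappa n^2/4$.
- The logarithms in (13), for $L\le x<R$, telescope to at least $-\log n$.
- At the points with $b\le b_0$ we use (14) in place of (13). There are at most $b_0$ of them, and $1<b<2$ at $x=L$. The total gain is at least $\log(b_0/2)-\kappa(n+1)b_0$.

With $t=n\sqrt\kappa\ge160$, we conclude that $\Sigma\ge t^2/4-t-\log(4t)-3>0$. ∎

**Lemma 14.** *If $(m,p)$ is a barrier for $v_k$ and $p-m\ge4\ell$, then $M_k\ge m-C/(\kappa\ell)$.*

*Proof.* The derivative $\pi_k'(y)$ has the sign of $\bar x(y)-y$, where $\bar x(y)$ is the mean of the law proportional to $\alpha_k(x)\varphi(y-x)$. Let $y\le m$, and put
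$$\kappa'=\kappa+\sigma^{-2},\qquad x_0=\big\lfloor\big(\kappa(m+\tfrac12)+y\sigma^{-2}\big)/\kappa'\big\rfloor.$$
Then $(m+y)/2-1\le x_0\le m+\frac12$.

By (13), this law dominates the law proportional to $(p-x)^+e^{-\kappa'(x-x_0)^2/2}$ in likelihood ratio order, and hence in mean. Let $\Xi$ be an integer variable with weights $e^{-\kappa'j^2/2}$, and put $d_0=p-x_0\ge3\ell$. Since $\Xi(d_0-\Xi)^+\ge\Xi(d_0-\Xi)$ and $\mathbb E(d_0-\Xi)^+\ge d_0$,
$$\bar x(y)\ge x_0+\frac{\mathbb E\,\Xi(d_0-\Xi)^+}{\mathbb E(d_0-\Xi)^+}\ge x_0-\frac{\mathbb E\,\Xi^2}{d_0}\ge x_0-\frac C{\kappa\ell}.$$
So $\pi_k$ is increasing on $(-\infty,m-C/(\kappa\ell)]$, for a larger $C$. The decision on that half-line is $0$, which proves the lemma. ∎

### 5.4 Proof of Proposition 8

At time $n-1$ the window is $\{0,\dots,n-1\}$, and $(-5\ell,0)$ is trivially a barrier. Define barriers $(m_k,p_k)$ recursively by Lemma 13, with
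$$e_k=X_k-m_k-B,\qquad\Delta_k=\min(ae_k,u/2)+aN_{k+1}.$$
This choice is allowed because $Y_{k+1}\ge X_k+N_{k+1}$. By Lemma 14 and Remark 1,
$$\langle(X-M)^2\rangle\le2\big\langle\big(e^++B+C/(\kappa\ell)\big)^2\big\rangle.\tag{16}$$

Put $W_k=5\ell-(p_k-m_k)\in[0,\ell]$ and $J_k=(W_k+\Delta_k-u-\ell)^+$. Then $W_{k+1}$ is the projection of $W_k+\Delta_k-u$ on $[0,\ell]$, and
$$e_{k+1}=e_k+U_k-\tfrac12-\Delta_k+J_k.\tag{17}$$

*The corrections $J_k$.* Let $\chi(w)$ be $0$ for $w\le0$, be $w^2/(2\ell)$ on $[0,\ell]$, and be $w-\ell/2$ for $w\ge\ell$. Then
$$\chi(W_{k+1})+J_k=\chi(W_k+\Delta_k-u)\le\chi(W_k+aN_{k+1}-u/2).\tag{18}$$
We have $\chi''\le1/\ell$, $\chi(W_k)\le W_k/2$ and $u/\ell\ge a$. So the conditional mean of the right side, given $\mathcal F_k$, is at most
$$\chi(W_k)-\frac{uW_k}{2\ell}+\frac{a^2\sigma^2+u^2/4}{2\ell}\le(1-a)\chi(W_k)+\frac1\ell.$$
In particular, $\langle J\rangle\le1/\ell$.

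*An exponential moment.* Put $\tilde e_k=e_k+\chi(W_k)$ and $\theta=\sqrt\kappa$. The quantity $\chi(W_k+aN_{k+1}-u/2)-aN_{k+1}$ is a $\frac12$-Lipschitz function of the standard Gaussian $N_{k+1}/\sigma$. After centering, its exponential moment of order $\theta$ is at most $e^{\theta^2/8}$, by Gaussian concentration [4, Theorem 5.5]. The same bound holds for $U_k-\frac12$. By (17) and (18),
$$\mathbb E\big[e^{\theta\tilde e_{k+1}}\mid\mathcal F_k\big]\le\exp\Big(\theta\big(\tilde e_k-\min(a\tilde e_k,u/2)+1/\ell\big)+\theta^2/4\Big).$$

Since $\Lambda\ge64$, we have $u/2\ge\theta$ and $1/\ell\le\theta/4$. For $\Theta_k=\theta(\tilde e_k-\theta/a)$ it follows that
$$\mathbb E\big[e^{\Theta_{k+1}}\mid\mathcal F_k\big]\le\exp\big(\Theta_k+a(-\Theta_k)^+-\kappa/2\big)\le e^{-\kappa/2}e^{\Theta_k}+a.$$
The last step uses $e^{-(1-a)t}-e^{-t}\le a$ for $t\ge0$. As $a\le\kappa/4$, we get $\limsup_k\mathbb Ee^{\Theta_k}\le1$. Since $e_k\le\tilde e_k$,
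$$\langle(e^+)^3\rangle^{1/3}\le\theta/a+C/\theta\le C\kappa^{3/2}\sigma^2.\tag{19}$$

*Part 1.* We always have $1/(\kappa\ell)\le\sqrt\sigma$. If $\ell=n/20$, then $\kappa^{3/2}\sigma^2$ and $B$ are at most $C_\Lambda\sigma^2/n^3$. Otherwise $\kappa=2/\sigma$, and both are at most $C\sqrt\sigma$. The assertion follows from (16) and (19).

*Part 2.* Here $\kappa=2/\sigma$, $a=1/(2\sigma)$ and $u=a\ell$. Moreover, $B+C/(\kappa\ell)\le C\sqrt{\sigma/\Lambda}$. We compare $e_k$ with the error of a linear filter, whose gain $a$ is asymptotically that of the Kalman filter [11]:
$$e^*_{k+1}=(1-a)e_k^*+U_k-\tfrac12-aN_{k+1},\qquad e^*_{n-1}=e_{n-1}.$$
Apart from a deterministic term tending to zero, $e_k^*$ is symmetric, and its variance tends to $\sigma/(2-a)$. So $\langle((e^*)^+)^2\rangle=\sigma/4+O(1)$.

By (17), the difference $\delta_k=e_k-e_k^*$ satisfies
$$\delta_{k+1}=(1-a)\delta_k+a(e_k-\ell/2)^++J_k,$$
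and in particular it is nonnegative. Averaging and using (19),
$$\langle\delta\rangle\le\frac{\langle(e^+)^2\rangle}{2\ell}+\frac1{a\ell}\le C\sqrt{\sigma/\Lambda}.$$

Finally, $(e_k^+)^2-((e_k^*)^+)^2\le2\delta_k^{1/2}(e_k^+)^{3/2}$. The Cauchy–Schwarz inequality and (19) give $\langle(e^+)^2\rangle\le(\frac14+C\Lambda^{-1/4})\sigma$. Substituting this into (16) completes the proof. ∎

## References

[1] V. I. Arnold, Small denominators I: Mappings of the circumference onto itself, *Izv. Akad. Nauk SSSR Ser. Mat.* 25 (1961), 21–86.

[2] L. Bahl, J. Cocke, F. Jelinek, J. Raviv, Optimal decoding of linear codes for minimizing symbol error rate, *IEEE Trans. Inform. Theory* 20 (1974), 284–287.

[3] G. Birkhoff, Extensions of Jentzsch's theorem, *Trans. Amer. Math. Soc.* 85 (1957), 219–227.

[4] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

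[5] E. Cohen, J. C. Beck, Empirical analysis of beam search performance degradation in neural sequence models, *Proc. ICML*, 2019.

[6] G. Dalal, A. Hallak, G. Chechik, Y. Ziser, More test-time compute can hurt: overestimation bias in LLM beam search, arXiv:2603.15377, 2026.

[7] F. Fagnani, S. M. Fosson, Deconvolution of linear systems with quantized input: an information theoretic viewpoint, arXiv:1001.3550, 2010.

[8] F. Fagnani, S. M. Fosson, Analysis of reduced-search BCJR algorithms for input estimation in a jump linear system, *Signal Processing* 108 (2015), 341–350.

[9] S. M. Fosson, Binary input reconstruction for linear systems: a performance analysis, *Nonlinear Analysis: Hybrid Systems* 7 (2013), 54–67.

[10] V. Franz, J. B. Anderson, Concatenated decoding with a reduced-search BCJR algorithm, *IEEE J. Sel. Areas Commun.* 16 (1998), 186–195.

[11] R. E. Kalman, A new approach to linear filtering and prediction problems, *J. Basic Eng.* 82 (1960), 35–45.

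[12] S. Karlin, *Total Positivity*, Stanford University Press, 1968.

[13] S. Lemons, C. Linares López, R. C. Holte, W. Ruml, Beam search: faster and monotonic, arXiv:2204.02929, 2022.
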